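\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\diag}{{\rm diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bN}{{\mathbf N}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\Mn}{{\mathcal M}^{n\times n}}

\begin{document}
\begin{center}
{\large\bf A COMPLETE DETERMINANTAL HIERARCHY \\ FOR TESTING ROBUST $D$-STABILITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kushel's delete/zero recursion gives sufficient conditions for matrix $D$-stability in the form of quadratic inequalities between principal minors. We extend it to a hierarchy of such inequalities which, for stable matrices of any size, is necessary and sufficient for robust $D$-stability, that is, for membership in the interior of the set of $D$-stable matrices. Level $m$ consists of $(2m+1)^n$ explicit inequalities. A robustly $D$-stable matrix $\bA$ of norm one passes every level $m\ge\frac\pi2(\kappa+1)$, where $\kappa$ is the supremum of $\|(\bA+i\bD)^{-1}\|$ over positive diagonal $\bD$. This level does not depend on $n$. For $n\ge4$ it is optimal in the worst case, up to an absolute constant, among coefficient tests with arbitrary grids and polynomial multipliers. We also show that robust $D$-stability is equivalent to a uniform sector condition on the spectra of $\bD\bA$, and we obtain an asymptotic criterion valid for all $D$-stable matrices.
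\end{abstract}

\section*{Introduction}
We write $\Mn$ for the real $n\times n$ matrices, $\sigma(\bA)$ for the spectrum of $\bA$ and $\|\cdot\|$ for the spectral norm. The notation $\bD>0$ means that $\bD=\diag\{d_1,\ldots,d_n\}$ with all $d_j>0$. A matrix $\bA\in\Mn$ is {\it stable} if $\sigma(\bA)$ lies in the open right half-plane, and {\it $D$-stable} if $\bD\bA$ is stable for each $\bD>0$. It is {\it robustly $D$-stable} if all sufficiently close real matrices are $D$-stable. The $D$-stable matrices form a semialgebraic set, so those that are not robustly $D$-stable form a set of measure zero.

$D$-stability goes back to Arrow and McManus \cite{AM}; see \cite{KU2} for a survey. Explicit criteria exist for $n=3$ \cite{CA}, and verification procedures for $n=4$ \cite{KL,IJP}. The robust property was studied by Hartfiel \cite{HART} and Cain \cite{CA2}. It has been characterized through the structured singular value \cite{LE} and, recently, through a uniform bound for solutions of Lyapunov equations \cite{CS}. Both characterizations involve a continuum of parameters. Quantifier elimination removes the parameters in principle, but supplies no formulas valid for all $n$.

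By a theorem of C. R. Johnson \cite{JOHN}, a stable matrix is $D$-stable exactly when
$$F(d_1,\ldots,d_n):=|\det(\bA+i\bD)|^2$$
has no positive zeros. R. Johnson and Tesi \cite{JT} derived a sufficient condition from the signs of the coefficients of $F$. Kushel \cite[Theorem 6]{KU} expanded $\det(\bA+i\bD)$ recursively and obtained two hierarchies of sufficient conditions, Tests I and II. At their last level these are quadratic inequalities between principal minors. None of these conditions is necessary, even for robust $D$-stability and $n=3$ (see Section 7.2).

The aim of this paper is to extend Kushel's theorem so that it has a converse, and to determine how far up the hierarchy one must go. We divide each half-line $0\le d_j\le\infty$ into $m$ intervals and attach a quadratic form in the principal minors to each cell of the resulting grid. For a stable matrix put
$$\kappa(\bA):=\|\bA\|\sup_{\bD>0}\|(\bA+i\bD)^{-1}\|,\qquad
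\theta(\bA):=\inf\left\{\tfrac\pi2-|\arg\lambda|:\ \lambda\in\sigma(\bD\bA),\ \bD>0\right\},$$
where $\kappa=\infty$ if some $\bA+i\bD$ is singular. Our main result, Theorem \ref{main}, says that a stable matrix is robustly $D$-stable if and only if all these forms are positive for some grid, and also if and only if $\theta>0$. For such a matrix, scaled so that $\|\bA\|=1$, it gives three bounds.
\begin{enumerate}
\item[-] A uniform grid with $m\ge\frac\pi2(\kappa+1)$ suffices, whatever the dimension.
\item[-] All coefficients of $\prod_j(1+d_j)^kF$ are positive once $k>4\kappa(\kappa+1)$.
\item[-] A geometric grid with $m=O\big(\frac n\theta\ln\frac{2\pi n\chi}\theta\big)$ suffices, where $\chi$ is an explicit ratio of principal minors.
\end{enumerate}
The first two bounds have the optimal order in $\kappa$ for each $n\ge2$ (Theorem \ref{sharp}). Boundary matrices are covered by an exact but asymptotic criterion (Theorem \ref{all}).

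Multipliers and subdivision are classical tools. The former are due to P\'olya \cite{PO}, and the latter is widely used in robust control \cite{DGS,ZG}. Given Lemma \ref{robust} below, classical arguments already show that both procedures succeed eventually. However, general estimates such as \cite{PR} involve the ratio of the size of the polynomial to its minimum, which here can be as large as $\kappa^n$. The main new point is the removal of the dimension. We achieve it with Asano's contraction \cite{AS}, a device from the theory of Lee--Yang zeros. The sector condition was studied by Kushel and Pavani \cite{KP} under the name of relative $D$-stability.

The paper has the following structure. Section 1 contains the polynomial identities, and Section 2 the algorithm and the tests. Section 3 collects basic facts on robust $D$-stability. Sections 4 and 5 analyze uniform and geometric grids. The main results are proved in Section 6. Section 7 gives lower bounds and examples.

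\section{Core polynomial identities}
\subsection{Definitions and notations}
For $\alpha\subseteq[n]=\{1,\ldots,n\}$, let $A[\alpha]$ be the corresponding principal minor, with $A[\emptyset]=1$. Given vectors $u_j=(x_j,y_j)\in{\mathbb C}^2$, put ${\mathbf X}=\diag\{x_j\}$, ${\mathbf Y}=\diag\{y_j\}$ and
\begin{equation}\label{f}
f(u_1,\ldots,u_n):=\det({\mathbf X}\bA+i{\mathbf Y})=\sum_{\alpha\subseteq[n]}i^{\,n-|\alpha|}A[\alpha]\prod_{j\in\alpha}x_j\prod_{j\notin\alpha}y_j.
\end{equation}
This form is {\it multilinear}, i.e. linear in each $u_j$. Write $f=P+iQ$, where $P$ and $Q$ have real coefficients. For $u_j=(1,d_j)$ we recover $\det(\bA+i\bD)$.

A point $d\in[0,\infty]$ is {\it represented} by any nonzero nonnegative vector $(x,y)$ with $y/x=d$. Its {\it angle} is $\varphi=\arctan d\in[0,\frac\pi2]$, and its unit representative is $e(\varphi)=(\cos\varphi,\sin\varphi)$.

A {\it box} is a set $B=\prod_j[a_j,b_j]$ with $0\le a_j\le b_j\le\infty$. Choose representatives ${\mathbf a}_j,{\mathbf b}_j$ of the endpoints. The {\it relative interior} of $B$ consists of the points represented by $\lambda_j{\mathbf a}_j+\mu_j{\mathbf b}_j$ with all $\lambda_j,\mu_j>0$. For $\gamma\in\{0,1,2\}^n$, the {\it face} $B_\gamma$ has $j$th factor $\{a_j\}$, $[a_j,b_j]$ or $\{b_j\}$ according as $\gamma_j=0$, $1$ or $2$.

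For a binary string $s\in\{0,1\}^n$, let $s'$ be the complementary string. Let $v_s$ be the vertex whose $j$th component is ${\mathbf a}_j$ if $s_j=0$ and ${\mathbf b}_j$ if $s_j=1$. For multilinear forms $g,\tilde g$ define the {\it antipodal sums}
\begin{equation}\label{anti}
\langle g,\tilde g\rangle_B:=2^{-n}\sum_s\re\big(\overline{g(v_{s'})}\,\tilde g(v_s)\big),\qquad \Phi(B):=\langle f,f\rangle_B.
\end{equation}
A change of representatives multiplies these sums by a positive number. For finite endpoints, with representatives $(1,a_j)$ and $(1,b_j)$, Formula \eqref{f} gives
\begin{equation}\label{minors}
\Phi(B)=\sum_{\alpha,\beta\subseteq[n]}\cos\frac{\pi(|\alpha|-|\beta|)}2\;A[\alpha]A[\beta]\prod_{j\in\alpha\triangle\beta}\frac{a_j+b_j}2\prod_{j\notin\alpha\cup\beta}a_jb_j.
\end{equation}
Thus the index $j$ contributes one of the weights $(1,\frac{a_j+b_j}2,a_jb_j)$. For the factors $[a_j,\infty]$ and $\{\infty\}$ these weights become $(0,\frac12,a_j)$ and $(0,0,1)$.

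\subsection{Coefficient expansions}
The sum $\Phi(B)$ is bilinear and symmetric in each pair $({\mathbf a}_j,{\mathbf b}_j)$, and it equals $|f|^2$ when ${\mathbf a}_j={\mathbf b}_j$ for all $j$. Hence it is the polar form of $P^2+Q^2$. The next lemma is the usual link between polar forms and Bernstein coefficients (see \cite{RA}).

\begin{lemma}\label{bern}
For real $\lambda_j,\mu_j$ and $u_j=\lambda_j{\mathbf a}_j+\mu_j{\mathbf b}_j$,
$$\re\big(\overline{g(u)}\,\tilde g(u)\big)=\sum_{\gamma\in\{0,1,2\}^n}\langle g,\tilde g\rangle_{B_\gamma}\prod_j\binom2{\gamma_j}\lambda_j^{2-\gamma_j}\mu_j^{\gamma_j}.$$
\end{lemma}
{\bf Proof.} By multilinearity, the coefficient of $\prod_j\lambda_j^{2-\gamma_j}\mu_j^{\gamma_j}$ is the sum of $\re(\overline{g(v_t)}\tilde g(v_s))$ over all $s+t=\gamma$. There are $\prod_j\binom2{\gamma_j}$ terms, and their mean is $\langle g,\tilde g\rangle_{B_\gamma}$. $\square$

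\medskip
P\'olya's multiplier also leads to antipodal sums. Fix an integer $k\ge0$. For $0\le l\le k+2$ put $\xi=\frac l{k+2}$ and $\delta=\sqrt{\xi(1-\xi)/(k+1)}$. Let $I_l$ be the interval whose endpoints are represented by $(1-\xi+\delta,\ \xi-\delta)$ and $(1-\xi-\delta,\ \xi+\delta)$.

\begin{lemma}\label{polya}
The coefficient of $d_1^{l_1}\cdots d_n^{l_n}$ in $\prod_j(1+d_j)^kF$ equals
$$\Phi(I_{l_1}\times\cdots\times I_{l_n})\prod_j\binom{k+2}{l_j}.$$
If $2h$ is the difference of the angles of the endpoints of $I_l$, then $\tan h\le(k+1)^{-1/2}$, with equality for $\xi=\frac12$.
\end{lemma}
{\bf Proof.} Both numbers arise from $P^2+Q^2$ by applying one linear functional in each variable $u_j$. So it suffices to compare these functionals on $x^2$, $xy$ and $y^2$. The polar form gives $(1-\xi)^2-\delta^2$, $\xi(1-\xi)+\delta^2$ and $\xi^2-\delta^2$, that is,
$$\frac{(k+2-l)(k+1-l)}{(k+2)(k+1)},\qquad\frac{l(k+2-l)}{(k+2)(k+1)},\qquad\frac{l(l-1)}{(k+2)(k+1)}.$$
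The first and third values are nonnegative, so both endpoint vectors are nonnegative. Multiplication by $\binom{k+2}l$ turns the three values into $\binom kl$, $\binom k{l-1}$ and $\binom k{l-2}$, as required.

The angle of $(1-t,t)$ is $\frac\pi4+\arctan(2t-1)$. Among intervals of length $4\delta$, the increment of $\arctan$ is largest on the one centered at zero. Hence $\tan h\le2\delta\le(k+1)^{-1/2}$, with equalities for $\xi=\frac12$. $\square$

\subsection{Positivity of antipodal sums}
Associate with a box $B$ the multi-affine polynomial
$$p_B(z):=f(u_1,\ldots,u_n),\qquad u_j=\tfrac{1-z_j}2\,{\mathbf a}_j+\tfrac{1+z_j}2\,{\mathbf b}_j,$$
where we take ${\mathbf a}_j={\mathbf b}_j$ if $a_j=b_j$. As $z_j$ runs over the closed unit disc, $y_j/x_j$ runs over the closed disc with diameter $[a_j,b_j]$. For $a_j<b_j=\infty$ this is the half-plane $\re(y_j/x_j)\ge a_j$ together with $\infty$.

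\begin{lemma}\label{asano}
If $p_B$ has no zeros in the closed unit polydisc, then $\Phi(B)>0$.
\end{lemma}
{\bf Proof.} Write $p_B=\sum_\alpha c_\alpha z^\alpha$, where $z^\alpha=\prod_{j\in\alpha}z_j$. Antipodal vertices correspond to opposite points of $\{\pm1\}^n$, so
\begin{equation}\label{alt}
\Phi(B)=2^{-n}\sum_{z\in\{\pm1\}^n}p_B(z)\overline{p_B(-z)}=\sum_\alpha(-1)^{|\alpha|}|c_\alpha|^2.
\end{equation}
We claim that $H(z)=\sum_\alpha|c_\alpha|^2z^\alpha$ has no zeros in the closed polydisc. This is a case of the Schur product theorem \cite{AS,HI}, whose proof we recall.

Suppose $a+bz+cw+c'zw\ne0$ for $|z|,|w|\le1$. Then $a\neq0$. Setting $z=w=1/t$ shows that both roots of $at^2+(b+c)t+c'$ lie in $|t|<1$. Hence $|c'|<|a|$, and the {\it contraction} $a+c'z$ has no zeros for $|z|\le1$. Now start from the zero-free product $p_B(z)\overline{p_B(\overline w)}$. Contract the pairs $(z_j,w_j)$ in turn, each time keeping the other variables fixed in the closed unit disc. The result is $H$, which proves the claim.

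The real function $H(t,\ldots,t)$ is positive at $t=0$ and has no zeros on $[-1,0]$. By \eqref{alt}, its value at $t=-1$ is $\Phi(B)$. $\square$

\section{Evaluating $\det(\bA+i\bD)$: Delete/Zero/Freeze algorithm}
A {\it grid of level $m$} is a choice of nodes $0=t_{j,0}<t_{j,1}<\cdots<t_{j,m}=\infty$ for each $j$. Its {\it cells} are the $(2m+1)^n$ boxes in which every factor is a node or an interval between consecutive nodes. Faces of cells are cells. The {\it uniform grid} has $t_{j,l}=\tan\frac{\pi l}{2m}$.

Let $f_0$ be the form \eqref{f} of the submatrix obtained by deleting the last row and column of $\bA$. Let $f_1:=f(u_1,\ldots,u_{n-1},(1,0))$. These are the delete and zero branches of \cite{KU}. Linearity in the last row gives
\begin{equation}\label{rec}
f=iy_nf_0+x_nf_1.
\end{equation}
We add branches in which $d_n$ is frozen at an intermediate node.
\begin{enumerate}
\item[\bf Step 1.] Form $m+1$ branches: $f_1$ (zero), $f_1+it_{n,l}f_0$ for $0<l<m$ (freeze), and $if_0$ (delete).
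\item[\bf Step $r$.] For $r=2,\ldots,n$, do the same on every branch with the index $n-r+1$.
\item[\bf Output.] The $(m+1)^n$ leaves are the values of $f$ at the vertices of the grid. Combine them by \eqref{anti}.
\end{enumerate}
For $m=1$ this is Kushel's binary tree. We shall study the following two tests.
\begin{enumerate}
\item[\rm Test A.] $\Phi(B)>0$ for every cell $B$ of a given grid.
\item[\rm Test B.] All $(k+3)^n$ coefficients of $\prod_j(1+d_j)^kF$ are positive, for a given $k\ge0$.
\end{enumerate}
By \eqref{minors} and Lemma \ref{polya}, each is a finite explicit system of quadratic inequalities in the principal minors.

\section{Basic results on robust $D$-stability}
Recall that a {\it $P$-matrix} ({\it $P_0$-matrix}) has only positive (nonnegative) principal minors. Every $D$-stable matrix is a $P_0$-matrix \cite{QR}.

\begin{theorem}[Johnson \cite{JOHN}]\label{john}
A stable matrix $\bA\in\Mn$ is $D$-stable if and only if $\det(\bA+i\bD)\ne0$ for all $\bD>0$.
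\end{theorem}

The robust analogue is a variant of known descriptions of the interior (cf. \cite{HART,CA2,LE}). We prove it in the form that we need.

\begin{lemma}\label{robust}
For a stable $\bA\in\Mn$ the following conditions are equivalent.
\begin{enumerate}
\item[\rm (a)] $\bA$ is robustly $D$-stable.
\item[\rm (b)] $f$ has no zeros on $[0,\infty]^n$.
\item[\rm (c)] $\kappa(\bA)<\infty$.
\end{enumerate}
\end{lemma}
{\bf Proof.} $(a)\Rightarrow(b)$. Suppose $f$ vanishes at $d\in[0,\infty]^n$. Then there is a vector $v\ne0$ with $v_j=0$ when $d_j=\infty$, and $(\bA v)_j=-id_jv_j$ otherwise. Obtain $\bD_\varepsilon>0$ from $d$ by replacing $0$ with $\varepsilon$ and $\infty$ with $1/\varepsilon$. Obtain $v_\varepsilon$ from $v$ by replacing $v_j$ with $i\varepsilon(\bA v)_j$ whenever $d_j=\infty$. Then $v_\varepsilon\to v$ and $(\bA+i\bD_\varepsilon)v_\varepsilon=O(\varepsilon)$.

If $\re v$ and $\im v$ are linearly independent, there are real matrices $\bE_\varepsilon=O(\varepsilon)$ with $(\bA+\bE_\varepsilon+i\bD_\varepsilon)v_\varepsilon=0$. So $\bA+\bE_\varepsilon$ is not $D$-stable, contrary to (a).

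Otherwise we may take $v$ real. If $v_j\ne0$, then $(\bA v)_j=-id_jv_j$ is both real and purely imaginary, hence zero. So the principal submatrix on the support of $v$ is singular. The same submatrix of $\bA-\varepsilon\bI$ has a negative eigenvalue, which is impossible for a $P_0$-matrix. Thus $\bA-\varepsilon\bI$ is not $D$-stable, again contrary to (a).

$(b)\Rightarrow(c)$. Use unit representatives. By compactness, the matrices $({\mathbf X}\bA+i{\mathbf Y})^{-1}$ are uniformly bounded. Hence so are the matrices $(\bA+i\bD)^{-1}=({\mathbf X}\bA+i{\mathbf Y})^{-1}{\mathbf X}$.

$(c)\Rightarrow(a)$. For a sufficiently small real $\bE$, the matrix $\bA+\bE$ is stable and all $\bA+\bE+i\bD$ are nonsingular. Apply Theorem \ref{john}. $\square$

\section{Analyzing the uniform grid}
For $\varphi\in[0,\frac\pi2]^n$ put $\bC=\diag\{\cos\varphi_j\}$, $\bS=\diag\{\sin\varphi_j\}$ and
$$\bM:=\bC\bA+i\bS,\qquad\bN:=-\bS\bA+i\bC.$$

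\begin{lemma}\label{small}
Let the endpoints of the $j$th factor of a box $B$ have angles $\varphi_j\pm h_j$, $h_j\ge0$. If $\bM$ is nonsingular and $\|\bN\bM^{-1}\|\max_j\tan h_j<1$, then $\Phi(B)>0$.
\end{lemma}
{\bf Proof.} We have
$$\tfrac{1-z}2\,e(\varphi-h)+\tfrac{1+z}2\,e(\varphi+h)=\cos h\,(\cos\varphi,\sin\varphi)+z\sin h\,(-\sin\varphi,\cos\varphi).$$
Hence, with unit representatives,
$$p_B(z)=\det\big(\bI+\diag\{z_j\tan h_j\}\,\bN\bM^{-1}\big)\,\det\bM\,\prod_j\cos h_j.$$
This does not vanish on the closed polydisc, so Lemma \ref{asano} applies. $\square$

\begin{lemma}\label{res}
Let $\|\bA\|=1$ and $\kappa=\kappa(\bA)<\infty$. Then for every $\varphi\in[0,\frac\pi2]^n$ the matrix $\bM$ is nonsingular and $\|\bN\bM^{-1}\|\le2\kappa+1$.
\end{lemma}
{\bf Proof.} Given $v\in{\mathbb C}^n$, put $y=\bM v$ and $w=\bN v$. Then
$$\bC y-\bS w=\bA v,\qquad\bS y+\bC w=iv,$$
and therefore $\|y\|^2+\|w\|^2=\|\bA v\|^2+\|v\|^2\le2\|v\|^2$.

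First let all $\varphi_j\in(0,\frac\pi2)$. Put $\bD=\bC^{-1}\bS$ and $\tilde v=-i\bC w=v+i\bS y$. Since $i\bD\tilde v=\bS w=\bC y-\bA v$, we get $(\bA+i\bD)\tilde v=i\bA\bS y+\bC y$. Hence
$$\|v\|\le\|\bS y\|+\|\tilde v\|\le(\kappa+1)\|\bS y\|+\kappa\|\bC y\|\le\sqrt{2\kappa^2+2\kappa+1}\;\|y\|.$$
By continuity, the resulting bound on $\|v\|$ holds for all $\varphi\in[0,\frac\pi2]^n$. So $\bM$ is nonsingular, and
$$\|w\|^2\le2\|v\|^2-\|y\|^2\le(2\kappa+1)^2\|y\|^2.\qquad\square$$

\section{Analyzing the geometric grid}
The number $\kappa$ may be large merely because $\bA$ is badly scaled or nearly singular. We now construct a grid from the angle $\theta$ and the principal minors.

\subsection{Zero-free sectors}
Let $p(z_1,\ldots,z_n)$ be a nonzero multi-affine polynomial with nonnegative coefficients. Write $de^{\zeta w}$ for the vector with entries $d_je^{\zeta w_j}$. Call $w\in{\mathbb R}^n$ {\it admissible} for $p$ if $p(de^{i\tau w})\ne0$ for all positive vectors $d$ and all $\tau\in(-1,1)$. Part 3 of the next lemma is a convexity statement of the same type as Bochner's tube theorem. Here it has a direct proof.

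\begin{lemma}\label{tube}
Let $w$ be admissible for $p=z_jp_0+p_1$, where $p_0,p_1$ are nonzero and independent of $z_j$.
\begin{enumerate}
\item[\rm 1.] The vector $w$ is admissible for $p_0$ and $p_1$.
\item[\rm 2.] For $z=de^{i\tau w}$, $|\tau|<1$, the function $\rho=z_jp_0/p_1$ satisfies
$$|\arg\rho(z)|\le\pi|\tau|,\qquad|\rho(z)/\rho(d)|^{\pm1}\le4(1-|\tau|)^{-2}.$$
\item[\rm 3.] If $p_0,p_1$ are nonzero for every $j$, then $tw+v$ is admissible for $p$ whenever $t>0$ and $t+\frac1\pi\sum_j|v_j|\le1$.
\end{enumerate}
\end{lemma}
{\bf Proof.} 1. The function $p(de^{\zeta w})$ has no zeros in the strip $|\im\zeta|<1$, because $\re\zeta$ can be absorbed into $d$. Let $d_j\to0$, or divide by $d_je^{\zeta w_j}$ and let $d_j\to\infty$. The limits $p_1(de^{\zeta w})$ and $p_0(de^{\zeta w})$ are positive for real $\zeta$. By Hurwitz's theorem they have no zeros in the strip.

2. The function $\rho(de^{\zeta w})$ is holomorphic and nonzero in the strip. It takes no negative values, since otherwise a change of $d_j$ would give $\rho=-1$ and $p=0$. So its principal argument is harmonic, bounded by $\pi$ in modulus, and zero for real $\zeta$. The maximum principle for bounded harmonic functions in a strip gives the first inequality. Next, $\sqrt\rho$ has positive real part in the disc $|\zeta|<1$ and is positive at $\zeta=0$. The Schwarz lemma gives $|\rho(z)/\rho(d)|^{\pm1/2}\le\frac{1+|\tau|}{1-|\tau|}$, and the second inequality follows.

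3. Let ${\mathbf e}_j$ be the $j$th coordinate vector and $0<t\le1$. Consider $w'=tw\pm(1-t)\pi{\mathbf e}_j$. At the point $de^{i\tau w'}$, Parts 1 and 2 give $p_1\ne0$ and
$$|\arg\rho|\le\pi|\tau|t+\pi|\tau|(1-t)<\pi.$$
Thus $p=p_1(1+\rho)\ne0$, so $w'$ is admissible. Repeat this for $j=1,\ldots,n$. We find that every convex combination of $w$ and the vectors $\pm\pi{\mathbf e}_j$ (one sign for each $j$) with positive weight on $w$ is admissible. Multiplication by a number in $(0,1]$ preserves admissibility, which completes the proof. $\square$

\subsection{Choice of the nodes}
For a $P$-matrix define
$$r_j:=\min_{\alpha\not\ni j}\frac{A[\alpha\cup\{j\}]}{A[\alpha]},\qquad R_j:=\max_{\alpha\not\ni j}\frac{A[\alpha\cup\{j\}]}{A[\alpha]},\qquad\chi:=\max_j\frac{R_j}{r_j}.$$
Both $\chi$ and $\theta$ are unchanged when $\bA$ is multiplied by positive diagonal matrices on either side.

\begin{lemma}\label{geo}
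Let $\bA\in\Mn$ be stable and $\theta=\theta(\bA)>0$. Then $\bA$ is a $P$-matrix. Put $K=(4\pi/\theta)^2$ and $L=\lceil\frac n\theta\ln(4n^2K^2\chi)\rceil$. Then Test A holds for the grid of level $L+2$ whose nodes on the $j$th axis are
$$0,\qquad\frac{r_j}{2nK}\,e^{l\theta/n}\quad(l=0,\ldots,L),\qquad\infty.$$
\end{lemma}
{\bf Proof.} The matrix $\bA$ is $D$-stable, so $p(z)=\det(\bA+\diag\{z_j\})$ has nonnegative coefficients. Its constant and top coefficients are positive. Put $\psi=\frac\pi2+\theta\le\pi$. We have $p(td)=\det\bD\prod(t+\lambda)$, the product being over the eigenvalues of $\bD^{-1}\bA$. Hence $(\psi,\ldots,\psi)$ is admissible for $p$.

{\it Positivity of the minors.} Write $p=z_jp_0+p_1$ and suppose $p_0(0)=0$. Then $\rho(t,\ldots,t)=ct^\nu(1+O(t))$ with $c>0$ and $\nu\ge2$. For $t=\varepsilon e^{i\pi/\nu}$ we get $\varepsilon^{-\nu}\rho\to-c$ as $\varepsilon\to0$. This contradicts Lemma \ref{tube}, Part 2, with $\tau=\frac\pi{\nu\psi}<1$. So $p_0(0)>0$. Now $p_0$ is the polynomial of a principal submatrix of order $n-1$, and by Part 1 it has all the properties just used. By induction, $\bA$ is a $P$-matrix.

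{\it Ratios of neighboring branches.} Put $\delta=\frac\theta{2n}$ and $\tau=1-\frac\theta{2\pi}$, so that $K=4(1-\tau)^{-2}$. Let $|w_j-\frac\pi2|\le\delta$ for all $j$. Since
$$\frac\pi{2\psi}+\frac{n\delta}\pi\le1-\frac\theta\pi+\frac\theta{2\pi}=\tau,$$
Part 3 shows that $w/\tau$ is admissible for $p$. Let $\tilde p=z_j\tilde p_0+\tilde p_1$ be obtained from $p$ by taking the constant or the linear coefficient in some variables other than $z_j$. By Part 1, $w/\tau$ is admissible for $\tilde p$. At positive points, $\tilde p_1/\tilde p_0$ is a weighted mean of ratios $A[\alpha\cup\{j\}]/A[\alpha]$. So Part 2 gives
\begin{equation}\label{ratio}
r_j/K\le|\tilde p_1/\tilde p_0|\le KR_j
\end{equation}
whenever the variables of $\tilde p_0,\tilde p_1$ are nonzero and have arguments within $\delta$ of $\frac\pi2$.

{\it The cells.} Fix a cell $B$. Let $J_0$ and $J_\infty$ consist of the indices whose factor lies in the first and in the last grid interval, respectively. Take any $u$ with $y_j/x_j$ in the disc with diameter $[a_j,b_j]$ for each $j$, and put $z_j=iy_j/x_j$. Then
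$$|z_j|\le\frac{r_j}{2nK}\quad(j\in J_0),\qquad|z_j^{-1}|\le\frac1{2nKR_j}\quad(j\in J_\infty),$$
where $z_j^{-1}=0$ if $x_j=0$. For the other indices $b_j/a_j\le e^{2\delta}$, so $|\arg z_j-\frac\pi2|\le\arcsin(\tanh\delta)\le\delta$.

Divide $f(u)$ by the nonzero number $\prod_{j\in J_\infty}iy_j\prod_{j\notin J_\infty}x_j$. The quotient is
$$\sum_{\gamma\subseteq J_0\cup J_\infty}T_\gamma,\qquad T_\gamma=p_\gamma\prod_{j\in\gamma\cap J_0}z_j\prod_{j\in\gamma\cap J_\infty}z_j^{-1}.$$
Here we regard $p$ as a polynomial in the variables indexed by $J_0\cup J_\infty$, and $p_\gamma$ is its coefficient at the monomial with index set $(\gamma\cap J_0)\cup(J_\infty\setminus\gamma)$. By \eqref{ratio}, $T_\emptyset\ne0$ and $|T_{\gamma\cup\{j\}}|\le|T_\gamma|/(2n)$ for $j\notin\gamma$. Therefore
$$\Big|\sum_\gamma T_\gamma\Big|\ge|T_\emptyset|\Big(2-\big(1+\tfrac1{2n}\big)^n\Big)>0.$$
Lemma \ref{asano} gives $\Phi(B)>0$. $\square$

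\section{Hierarchy of necessary and sufficient conditions}
\subsection{Sufficient conditions}
We first place the tests of \cite{KU} in the present setting.

\begin{theorem}\label{suff}
Let $\bA\in\Mn$ be stable. Let $g,\tilde g$ be multilinear forms with $\re(\overline g\tilde g)\le\re(\overline gf)$ on $(0,\infty)^n$; for instance, $\tilde g=f$. Suppose that $(0,\infty)^n$ is covered by relative interiors of boxes $B$ for each of which the numbers $\langle g,\tilde g\rangle_{B_\gamma}$ are nonnegative and not all zero. Then $\bA$ is $D$-stable.
\end{theorem}
{\bf Proof.} By Lemma \ref{bern}, $\re(\overline gf)\ge\re(\overline g\tilde g)>0$ on $(0,\infty)^n$. Apply Theorem \ref{john}. $\square$

\medskip
Take the boxes $\{d_1\}\times\cdots\times\{d_{n-r-1}\}\times[0,\infty]^{r+1}$. The pair $(g,\tilde g)=(x_nf_0,f)$ gives Kushel's Test I at depth $r$. The pair $(ix_nf_0,x_nf_1)$ gives Test II; here \eqref{rec} shows that $\re(\overline gf)-\re(\overline g\tilde g)=x_ny_n|f_0|^2\ge0$. So Theorem \ref{suff} contains \cite[Theorem 6]{KU}. The choice $g=\tilde g=f$ on finer grids yields the converse.

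\subsection{Criterion for robust $D$-stability}
Multiplication of $\bA$ by a positive number changes neither robust $D$-stability nor $\kappa$, $\theta$, $\chi$. So the normalization below costs nothing.

\begin{theorem}\label{main}
Let $\bA\in\Mn$ be stable and $\|\bA\|=1$. Then the following conditions are equivalent.
\begin{enumerate}
\item[\rm (i)] $\bA$ is robustly $D$-stable.
\item[\rm (ii)] $\theta(\bA)>0$.
\item[\rm (iii)] Test A holds for some grid.
\item[\rm (iv)] Test B holds for some $k$.
\end{enumerate}
If they hold, then $\kappa=\kappa(\bA)$ is finite, $\theta=\theta(\bA)\ge1/\kappa$, and:
\begin{enumerate}
\item[\rm 1.] Test A holds for the uniform grid of every level $m\ge\frac\pi2(\kappa+1)$;
\item[\rm 2.] Test B holds for every $k>4\kappa(\kappa+1)$;
\item[\rm 3.] Test A holds for the grid of Lemma \ref{geo}, whose level is $2+\big\lceil\frac n\theta\ln\big(4n^2\chi(4\pi/\theta)^4\big)\big\rceil$.
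\end{enumerate}
\end{theorem}
{\bf Proof.} Assume (i). Then $\kappa<\infty$ by Lemma \ref{robust}. By Lemmas \ref{small} and \ref{res}, $\Phi(B)>0$ for every box whose angular half-widths satisfy
\begin{equation}\label{width}
\tan h_j<\frac1{2\kappa+1},\qquad j=1,\ldots,n.
\end{equation}
The cells of the uniform grid in Part 1 have $h_j\le\frac\pi{4m}\le\frac1{2\kappa+2}$. Since $\tan t<\frac t{1-t}$ for $0<t<1$, they satisfy \eqref{width}. This proves Part 1 and (iii). If $k>4\kappa(\kappa+1)$, then $k+1>(2\kappa+1)^2$, so the boxes of Lemma \ref{polya} satisfy \eqref{width}. This proves Part 2 and (iv).

Next, let $\lambda\in\sigma(\bD^{-1}\bA)$ and $\tau=\frac\pi2-|\arg\lambda|>0$. After conjugation we may assume $\lambda=-i|\lambda|e^{i\tau}$. Then $e^{-i\tau}\bA+i|\lambda|\bD$ is singular, so $1/\kappa\le\|\bA-e^{-i\tau}\bA\|\le\tau$. Thus $\theta\ge1/\kappa$, and (ii) holds.

By Lemma \ref{geo}, (ii) implies (iii) and Part 3.

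Finally, (iii) implies $|f|^2>0$ on $[0,\infty]^n$ by Lemma \ref{bern}. Condition (iv) implies the same, because then all coefficients of the form $\prod_j(x_j+y_j)^k(P^2+Q^2)$ are positive. In both cases Lemma \ref{robust} gives (i). $\square$

\medskip
On the uniform grid, the quadratic forms of Test A do not depend on $\bA$. Among stable matrices of norm one we thus have, for all $n$ and $m$,
$$\{\kappa\le\tfrac{2m}\pi-1\}\ \subseteq\ \{\mbox{Test A holds on the uniform grid of level $m$}\}\ \subseteq\ \{\mbox{robustly $D$-stable}\}.$$

\subsection{Criterion for all $D$-stable matrices}
Omitting the cells near the boundary of the cube gives a criterion with no robustness assumption.

\begin{theorem}\label{all}
Let $\bA\in\Mn$ be stable. Consider the condition that $\Phi(B)>0$ for every cell $B\subseteq[1/\ln m,\ \ln m]^n$ of the uniform grid of level $m$. If $\bA$ is $D$-stable, the condition holds for all large $m$. Otherwise it fails for all large $m$.
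\end{theorem}
{\bf Proof.} Let $\bA$ be $D$-stable. For $R\ge1$, let $\omega(R)$ be the maximum of $\|\bN\bM^{-1}\|$ over all $\varphi$ with $\tan\varphi_j\in[1/R,R]$. It is finite by Theorem \ref{john}. Using the variables $d_j=\tan\varphi_j$, we see that $\omega$ is semialgebraic. Hence $\omega(R)\le R^\nu$ for some $\nu$ and all large $R$ (see \cite[Section 2.6]{BCR}). So $\omega(\ln m)\tan\frac\pi{4m}\to0$, and Lemma \ref{small} applies to all the cells in question when $m$ is large.

If $\bA$ is not $D$-stable, then $f$ has a zero in $(0,\infty)^n$. For large $m$, a cell containing this zero lies in $[1/\ln m,\ln m]^n$. By Lemma \ref{bern}, one of its faces has $\Phi\le0$. $\square$

\section{Sharpness and examples}
\subsection{Lower bounds}
One might hope to lower the level by a better multiplier. A {\it coefficient certificate of degree $q$} on a grid assigns to each $n$-dimensional cell a form $H=UP+VQ$. Here $U,V$ are real forms of degree $q-1$ in each $u_j$, which may depend on $\bA$ and on the cell. We require that $H$, after the substitution $u_j=\lambda_j{\mathbf a}_j+\mu_j{\mathbf b}_j$, has nonnegative coefficients, not all zero.

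Test A gives such a certificate with $q=2$. Test B gives one with $m=1$, $q=k+2$, and the last level of Kushel's Test I gives one with $m=1$, $q=2$. For $0<\eta<1$ put
$$\bR_\eta=\begin{pmatrix}\eta&\sqrt{1-\eta^2}\\-\sqrt{1-\eta^2}&\eta\end{pmatrix},\qquad{\mathbf J}=\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$

\begin{theorem}\label{sharp}
The matrices in Parts 1 and 2 are robustly $D$-stable, with norm one and $\kappa=1/\eta$.
\begin{enumerate}
\item[\rm 1.] Let $n\ge2$ and $\bA=\bR_\eta\oplus\bI_{n-2}$. Then Test A, on any grid of level $m$, requires $m>\frac\pi4\kappa$. Test B requires $k>\kappa^2-2$.
\item[\rm 2.] Let $n\ge4$ and $\bA=\bR_\eta\oplus\bR_\eta\oplus\bI_{n-4}$. Then every coefficient certificate of degree $q$ on a grid of level $m$ has $mq\ge\frac{\pi^2}{16}\kappa$.
\item[\rm 3.] For $n\ge4$, the matrix ${\mathbf J}\oplus{\mathbf J}\oplus\bI_{n-4}$ is $D$-stable but has no coefficient certificate.
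\end{enumerate}
\end{theorem}
{\bf Proof.} The matrices in Parts 1 and 2 are orthogonal and stable, and $\re v^*(\bA+i\bD)v\ge\eta\|v\|^2$. Also $\eta$ is an eigenvalue of $\bA+i\sqrt{1-\eta^2}\,\bI$. Hence $\kappa=1/\eta$, and Lemma \ref{robust} applies.

The form \eqref{f} of $\bR_\eta$ takes the value $\cos(\varphi_1+\varphi_2)+i\eta\sin(\varphi_1+\varphi_2)$ at $(e(\varphi_1),e(\varphi_2))$. In particular,
\begin{equation}\label{rot}
f_{\bR_\eta}\big(e(\varphi\mp h),\ e(\tfrac\pi2-\varphi)\big)=\pm\sin h+i\eta\cos h.
\end{equation}

1. Let Test A hold, and let $I$ be a grid interval on the first axis, with endpoint angles $\varphi\pm h$. Expanding in the second variable as in Lemma \ref{bern}, we get $\Phi(I\times\{d_2\}\times\{0\}^{n-2})>0$ for every $d_2>0$. For $d_2=\cot\varphi$, Formula \eqref{rot} turns this into $\eta^2\cos^2h-\sin^2h>0$, that is, $\tan h<\eta$. Some interval has $h\ge\frac\pi{4m}$, so $m>\frac\pi4\kappa$.

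If Test B holds, then by Lemma \ref{polya} the same positivity holds for $I=I_l$. For even $k$, the central interval gives $k+1>\kappa^2$. For odd $k$, Test B also holds for $k+1$, so $k+2>\kappa^2$.

2 and 3. Let $\bA=\bE\oplus\bE\oplus\bI_{n-4}$ with a $2\times2$ block $\bE$. Suppose that, for some $n$-dimensional cell, there are representatives $u_2,u_4$ of interior points of its second and fourth factors and nonzero numbers $w,w'$ such that
\begin{equation}\label{obst}
f_\bE({\mathbf a}_1+w{\mathbf b}_1,u_2)=f_\bE({\mathbf a}_3+w'{\mathbf b}_3,u_4)=0,\qquad0<\arg w,\ \arg w'<\frac\pi{2q}.
\end{equation}
We claim that then no certificate of degree $q$ exists. Put $u_1={\mathbf a}_1+w{\mathbf b}_1$, $u_3={\mathbf a}_3+\overline{w'}{\mathbf b}_3$ and $u_j={\mathbf a}_j+{\mathbf b}_j$ for $j>4$. The form $f$ vanishes at $u$ through its first block, and at $\overline u$ through its second block. Hence $P(u)=Q(u)=0$, so $H(u)=0$. On the other hand, $H(u)$ is a nontrivial nonnegative combination of the numbers $w^l\,\overline{w'}^{\,l'}$, $0\le l,l'\le q$. All of these have positive real part. This contradiction proves the claim.

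Let $\bE=\bR_\eta$ and $mq<\frac{\pi^2}{16}\kappa$. On the first axis choose an interval with $h\ge\frac\pi{4m}$, and take $u_2=e(\frac\pi2-\varphi)$. By \eqref{rot}, the root is
$$w=\frac{\sin h+i\eta\cos h}{\sin h-i\eta\cos h},\qquad0<\arg w=2\arctan(\eta\cot h)<\frac{8m\eta}\pi<\frac\pi{2q}.$$
If $u_2$ represents a node, move it slightly; the strict inequalities persist. The same choice on the third and fourth axes gives \eqref{obst}. This proves Part 2.

The matrix $\mathbf J$ is $D$-stable, since $\bD{\mathbf J}$ has positive trace and determinant. Its form is $x_1x_2-y_1y_2+ix_2y_1$. Take the first interval of the first axis, so that ${\mathbf a}_1=(1,0)$ and ${\mathbf b}_1=(x,y)$ with $y>0$. For $u_2=(1,d)$ the root is $w=(yd-x-iy)^{-1}$. Its argument is positive and tends to zero as $d\to\infty$. Treating the second block in the same way, we obtain \eqref{obst} for every grid and every $q$. $\square$

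\medskip
For the direct sum of $n/2$ copies of $\bR_\eta$, the values of $|f|^2$ on unit representatives fill the interval $[\kappa^{-n},1]$. This is the exponential ratio mentioned in the Introduction. By Theorem \ref{main}, it does not affect the level.

\subsection{A parameter-dependent family}
For $0<c<8$ consider the stable matrix
$$\bA(c)=\begin{pmatrix}1&0&c\\1&1&0\\0&1&1\end{pmatrix},\qquad f=\prod_{j=1}^3(x_j+iy_j)+c\,x_1x_2x_3.$$
A zero of $f$ on $[0,\infty]^3$ would have angles $\varphi_j<\frac\pi2$ with sum $\pi$, and then $c=\prod_j\sec\varphi_j\ge8$. So $\bA(c)$ is robustly $D$-stable, in agreement with the classical secant condition. By Theorem \ref{main}, its normalization passes Tests A and B at all high levels.

The earlier coefficient tests fail for every such $c$. The coefficient of $d_1d_2$ in $F$ is $-2c$. The polynomials used in Tests I and II of \cite{KU} are
$$\re(\overline{f_0}f_1)=(1+d_1^2)(1+d_2^2)+c(1-d_1d_2),\qquad\im(\overline{f_0}f_1)=-c(d_1+d_2).$$
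In both, the coefficient of $d_2$ is negative. So both tests fail at every depth $r\ge1$. Since $f$ is symmetric, permuting the indices does not help.

A single frozen node already certifies $0<c<1$. On the grid $\{0,1,\infty\}$, with representatives $(1,0)$, $(1,1)$, $(0,1)$, we have
$$\Phi(B)=\alpha_1\alpha_2\alpha_3+2c\re(\beta_1\beta_2\beta_3)+c^2\gamma_1\gamma_2\gamma_3,$$
where the numbers $\alpha_j,\beta_j,\gamma_j$ depend on the $j$th factor of $B$ as follows:
$$\begin{array}{c|ccccc}&\{0\}&[0,1]&\{1\}&[1,\infty]&\{\infty\}\\\hline
\alpha_j&1&1&2&1&1\\ \beta_j&1&1+i/2&1+i&i/2&0\\ \gamma_j&1&1&1&0&0\end{array}$$
Cells with a factor $\{\infty\}$ have $\Phi>0$. For bounded cells the middle term is negative in three cases only, up to order. They give $8-4c+c^2$, $4-2c+c^2$ and $2-\frac c2+c^2$, all positive. In the remaining cells we may put the factors $[1,\infty]$ last. One such factor gives $\alpha_1\alpha_2-c\im(\beta_1+\beta_2)\ge\alpha_1\alpha_2(1-c)$. Two give $\alpha_1-\frac c2$, and three give $1$.

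\section*{Conclusions}
Adding frozen branches to the delete/zero recursion turns a hierarchy of sufficient conditions into a characterization of robust $D$-stability. The inequalities remain quadratic in the principal minors, and the worst-case level is of order $\kappa$ in every dimension $n\ge2$. The approach has the following limitations:
\begin{enumerate}
\item[-] The number of inequalities is exponential in $n$, and failure at one level does not disprove $D$-stability.
\item[-] On the boundary of the set of $D$-stable matrices our exact criterion is asymptotic. For $n\ge4$, no finite coefficient certificate covers all boundary matrices (Theorem \ref{sharp}, Part 3).
\item[-] The lower bounds concern coefficient certificates only. They say nothing about sums of squares or Lyapunov-type tests.
\end{enumerate}

\end{document}
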